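\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title[Sparse symmetric circulant matrices]{Fluctuation of eigenvalues of sparse symmetric circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this article, we consider $n\times n$ symmetric circulant $0$--$1$ matrices with zero diagonal and $2d$ randomly placed ones per row, where $n$ is prime, $d\to\infty$ and $d=o(\sqrt n)$. We study their linear eigenvalue statistics for left continuous test functions of bounded variation. If $d=n^{o(1)}$, we show that the eigenvalue counting function obeys a central limit theorem, however slowly $d$ grows. Its scale is $o(\sqrt n)$ and is given by an explicit formula, which changes form at $d\asymp\log n$ and again at $d\asymp\sqrt{\log n}$. If $d$ grows polynomially, the scale is $\sqrt n$. The limit then gains one Hermite component each time $d$ passes $n^{1/q}$, $q\ge3$, and this component is Poisson at the threshold.
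\end{abstract}

\maketitle

\noindent{\bf Keywords :} Symmetric circulant matrix, random circulant graph, eigenvalue counting function, central limit theorem, trace formula, entropic time.

\section{Introduction and main results}

Let $A_n$ be a real symmetric random matrix of order $n$. For a test function $f$, the sum of $f$ over the eigenvalues, $\Tr f(A_n)$, is called a linear eigenvalue statistic. The basic example is the number of eigenvalues below a given level. For central limit theorems (CLT) for Wishart and Wigner matrices, see \cite{jonsson,lytova}, and for diluted Erd\H os--R\'enyi graphs, see \cite{tirozzi}.

For circulant type matrices, Adhikari and Saha \cite{as1,as2} proved CLTs with polynomial test functions. Maurya and Saha \cite{ms} treated symmetric circulant matrices with independent entries having bounded moments, by means of a trace formula which runs over the relations $\pm j_1\pm\dots\pm j_p\equiv0\pmod n$. Non-smooth functions of the periodogram were studied by Fa\"y and Soulier \cite{fay}. In these works the fluctuation has order $\sqrt n$. For sparse circulant matrices, limiting spectral distributions were found in \cite{banerjee,beker}, and traces of powers under exploding moments were considered in \cite{jana}.

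Here we take up the fluctuation problem for random circulant graphs of growing degree. In a sparse graph the short relations have, with high probability, only trivial solutions. If the degree is $n^{o(1)}$, then every polynomial statistic is equal to a deterministic number with probability tending to one. So polynomials do not tell us how the counting function fluctuates, or even on which scale.

Throughout, $n\to\infty$ along the primes, $d=d(n)\to\infty$ and $d=o(\sqrt n)$. Let $X_1,\dots,X_{(n-1)/2}$ be i.i.d.\ Bernoulli variables conditioned to have sum $d$. Put $X_0=0$, $X_{n-j}=X_j$ and
$$SC_n=\frac1{\sqrt{2d}}\big(X_{|j-k|}\big)_{j,k=1}^n .$$
This is the normalised adjacency matrix of a uniformly chosen $2d$-regular circulant graph. Let $\T=\mathbb R/2\pi\Z$, and let $\rho_d$ be the density of
$$\lambda(\theta)=\sqrt{2/d}\,(\cos\theta_1+\dots+\cos\theta_d),\qquad\theta\text{ uniform on }\T^d.$$
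It converges uniformly to the standard normal density $\varphi$. By a \emph{test function} we mean $f(y)=\nu([y,\infty))$, where $\nu$ is a finite signed measure. Up to an additive constant, these are the left continuous functions of bounded variation. We define
$$w_f:=\Tr f(SC_n)-n\int f\rho_d .$$
For $\nu=\delta_x$ this is the centred number of eigenvalues in $(-\infty,x]$. We write $f_{[r]}=\int fH_r\varphi$, where $H_r$ are the orthonormal Hermite polynomials for $\varphi$. Our first result is for polynomial degree.

\begin{theorem}\label{thm:poly}
Let $q\ge3$ be an integer. Suppose $n$ is prime, $d^{q-1}=o(n)$ and $(2d)^q/(2\,q!\,n)\to\kappa\in(0,\infty]$. Then for every test function $f$,
$$\frac{w_f}{\sqrt{2n}}\stackrel{d}{\longrightarrow}f_{[q]}\Pi_\kappa+\sum_{r>q}f_{[r]}N_r .$$
Here $\Pi_\kappa$ is a standardised Poisson$(\kappa)$ variable, $\Pi_\infty$ and the $N_r$ are standard normal, and all these variables are independent.
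\end{theorem}

Our second and main result covers all smaller growing degrees. Let $J_u$ be the Bessel functions and put
$$h(\sigma)=-\sum_{u\in\Z}J_u(\sigma)^2\log J_u(\sigma)^2 .$$

\begin{theorem}\label{thm:main}
Suppose $n$ is prime, $d\to\infty$ and $d=n^{o(1)}$. Suppose also that one of the following cases holds, and define $T$ accordingly.
\begin{enumerate}
\item[(a)] If $(\log n)/d\to0$, let $\displaystyle T=\Big(\frac{\log n}{\log(d/\log n)}\Big)^{1/2}$.
\item[(b)] If $(\log n)/d\to\gamma\in(0,\infty)$, let $\displaystyle T=\sqrt{d/2}\,\Big(\int_{\{\sigma>0:\,h(\sigma)>\gamma\}}\frac{d\sigma}{\sigma^2}\Big)^{-1}$.
\item[(c)] If $(\log n)/d\to\infty$, let $\displaystyle T=\frac{\sqrt{d/2}}{\pi}\,n^{1/d}\max\big\{2,\,e^{1-(\log n)/d^2}\big\}$.
\end{enumerate}
Then for every test function $f$,
$$\sqrt{\frac{\pi T}{2n}}\;w_f\stackrel{d}{\longrightarrow}N\Big(0,\sum_x\nu(\{x\})^2\varphi(x)\Big).$$
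In particular, the numbers of eigenvalues below finitely many distinct fixed levels $x$ are asymptotically independent and normal, on the scales $\sqrt{2n\varphi(x)/(\pi T)}$.
\end{theorem}

\begin{remark}
Every sequence with $d\to\infty$ and $d=o(\sqrt n)$ has a subsequence to which one of the theorems applies. We do not treat bounded $d$ or composite $n$, and we do not claim convergence of the moments of $w_f$.
\end{remark}

\begin{remark}
The number $T$ has the following meaning. The quantum walk $e^{it\lambda}$ on $\Z^d$ has entropy $d\,h(t\sqrt{2/d})$. A frequency $t$ of the test function contributes to the fluctuation when the walk at time $t$ has spread over more than $n$ sites. When $d$ is of order $\sqrt{\log n}$ or smaller, integration over $t$ averages out the interference pattern of the walk. This raises the effective entropy by at most $d\log(e/2)$, and it produces the maximum in (c).
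\end{remark}

Several ideas below come from elsewhere. An entropic time of the classical random walk governs cutoff on random abelian Cayley graphs, as shown by Hermon and Olesker-Taylor \cite{hermon}. Berry \cite{berry} predicted that the shortest periodic orbits limit the number variance of an integrable system. Our $w_f$ is a discrepancy on $\T^d$. For Kronecker sequences and strictly convex bodies in fixed dimension, Dolgopyat and Fayad \cite{df} found the scale $n^{(d-1)/(2d)}$ and a limit law defined through random lattices, and we discard improbable resonances as they do. Our moment expansion is a finite field relative of Rogers' formula \cite{rogers}, which Str\"ombergsson and S\"odergren \cite{ss} used to prove a CLT for random lattices of large dimension. The fourth moment estimate in Section \ref{sec:threshold} follows H\"ormander's proof of the Carleson--Sj\"olin theorem \cite{hormander}.

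In Section \ref{sec:poly} we derive a trace formula and prove Theorem \ref{thm:poly}. In Section \ref{sec:main} we prove Theorem \ref{thm:main} by the method of moments. That proof uses a deterministic lemma on Fourier coefficients, which we prove in Section \ref{sec:threshold}.

\section{Proof of Theorem \ref{thm:poly}}\label{sec:poly}

We start with notation. The letters $C,c$ denote positive constants independent of $n$, and all estimates are for large $n$. Auxiliary test functions may depend on $n$, but their total variation is always bounded. We write $|v|$, $|v|_1$, $|v|_\infty$ for the usual norms of a vector and $\|\cdot\|$ for the $\ell^2$ norm of a sequence.

Let $a$ be uniform on $\Z_n^d$. With probability $1-O(d^2/n)$ the $2d$ residues $\pm a_l$ are distinct, and given this they are distributed as the positions of the ones in the first row. So we may take the eigenvalues to be $\lambda(2\pi ka/n)$, $k\in\Z_n$. Put $\xi_v=\one\{v\cdot a\equiv0\bmod n\}$. For a finitely supported sequence $z$ on $\Z^d$, let $g_z(\theta)=\sum_vz(v)e^{iv\cdot\theta}$. Our trace formula is
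\begin{equation}\label{eq:trace}
S(z):=\sum_{k=1}^{n-1}g_z(2\pi ka/n)=\sum_vz(v)(n\xi_v-1).
\end{equation}
If $v,v'$ are nonzero modulo $n$, then $\E\xi_v=1/n$ and
\begin{equation}\label{eq:cov}
\E(n\xi_v-1)(n\xi_{v'}-1)=(n-1)\one\{v,v'\text{ are proportional modulo }n\}.
\end{equation}

For $v\in\Z^D$ put $J_v=\prod_lJ_{v_l}$ and $\mu_\sigma(v)=J_v(\sigma)^2$. The function $\exp(i\sigma\sum_l\cos\theta_l)$ has Fourier coefficients $i^{\sum v_l}J_v(\sigma)$, so $\mu_\sigma$ is a product probability measure on $\Z^D$. Let $\hat f(v)$ denote the Fourier coefficients of $f\circ\lambda$. They are real and invariant under permutations and sign changes of the coordinates. By Fourier inversion, for $v\ne0$,
\begin{equation}\label{eq:coef}
\hat f(v)=i^{\sum v_l}\int F(\sigma)J_v(\sigma)\,d\sigma,\qquad
F(\sigma)=\frac{i}{2\pi\sigma}\int e^{-i\sigma x\sqrt{d/2}}\,\nu(dx).
\end{equation}
Note that $|F(\sigma)|\le C/|\sigma|$. We shall need two known results.

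\begin{result}\label{res:bessel}
Let $u\in\Z$ and $0<\delta<1$. In (ii) and (iii), let $\sigma\ge1$.
\begin{enumerate}
\item[(i)] $|J_u(\sigma)|\le\min\{|\sigma/2|^{|u|}/|u|!,\ |\sigma|^{-1/3}\}$ and $|J_0(\sigma)|\le(1+c\sigma^2)^{-1/4}$.
\item[(ii)] $J_u(\sigma)^2\le C|\sigma^2-u^2|^{-1/2}$, and $|J_u(\sigma)|\le e^{-c\delta^{3/2}|u|}$ if $|u|\ge(1+\delta)\sigma$.
\item[(iii)] If $|u|\le(1-\delta)\sigma$, then $J_u(\sigma)=\sqrt{2\alpha_\sigma(u)}\,\big(\cos\Phi(u,\sigma)+O(\delta^{-3/2}/\sigma)\big)$, where
$$\alpha_\sigma(u)=\frac1{\pi\sqrt{\sigma^2-u^2}},\qquad\Phi(u,\sigma)=\sqrt{\sigma^2-u^2}-u\arccos\frac u\sigma-\frac\pi4 .$$
\end{enumerate}
\end{result}

\begin{result}\label{res:beurling}
For a test function $f$ and $L>0$ there are test functions $f^-\le f\le f^+$ with $\int(f^+-f^-)\le C/L$, whose measures have total variation at most $C$ and Fourier transforms supported in $[-L,L]$.
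\end{result}

For Result \ref{res:bessel} see \cite{olver,landau,krasikov}. Result \ref{res:beurling} follows by integrating Beurling's majorant and minorant of a step \cite{vaaler} against the positive and negative parts of $\nu$.

We record two consequences of Result \ref{res:bessel}(i). For $D\ge3$ the density of $\sum_{l\le D}\cos\theta_l$ is at most $\int|J_0|^D\le CD^{-1/2}$. Hence Plancherel's theorem gives
\begin{equation}\label{eq:P}
\sum_{u\in\Z^D}\Big|\int G(\sigma)J_u(\sigma)\,d\sigma\Big|^2\le\frac C{\sqrt D}\int|G|^2\qquad(G\in L^1\cap L^2).
\end{equation}
Next, if $M\ge1+3|\sigma|$ then $\sum_{|u|>M}|J_u(\sigma)|\le C\sigma^22^{-M}$. So deleting the frequencies with $|v|_\infty>M$ changes $\exp(i\sigma\sum_{l\le d}\cos\theta_l)$, uniformly in $\theta$, by at most
\begin{equation}\label{eq:trunc}
\exp(Cd\sigma^22^{-M})-1 .
\end{equation}

\begin{lemma}\label{lem:tail}
For $H>0$ and integers $p\ge2$,
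$$\sum_{|v|>H}\hat f(v)^2\le\frac C{\sqrt d}\int|F|^2\min\Big\{1,\frac{d\sigma^2}{H^2}\Big\}d\sigma\le\frac CH,\qquad
\sum_{|v|>H}\hat f(pv)^2\le\frac C{dp^4H}.$$
\end{lemma}

\begin{proof}
Split the coordinates into two halves. If $|v|>H$, then one half of $v$ has norm greater than $H/2$. Apply \eqref{eq:P} to the other half. It shows that the sum of $\hat f(v)^2$ over all $v$ whose given half lies in a set $A\subset\Z^D\setminus\{0\}$ is at most $Cd^{-1/2}\int|F|^2\mu_\sigma(A)\,d\sigma$.

Under $\mu_\sigma$ a single coordinate $u$ has characteristic function $J_0(2\sigma\sin(\cdot/2))$. Thus $\E u^2=\sigma^2/2$ and $\E(u^4-u^2)=3\sigma^4/8$. Markov's inequality gives the first claim.

For the second, take $A=\{v'\in p\Z^D:|v'|>pH/2\}$ and put $t=\min\{|\sigma|,p\}$. We have
$$\mu_\sigma(p\Z)=\frac1p\sum_{j=0}^{p-1}J_0\Big(2\sigma\sin\frac{\pi j}p\Big).$$
This is at most $1-c\min\{\sigma^2,1\}$ and at most $p^{-1}+C|\sigma|^{-1/2}$. Hence it is at most $(1+t^2)^{-c}$. The two moments give $\mu_\sigma(|u|\ge p)\le t^4p^{-4}$ and $\E[u^2;|u|\ge p]\le\sigma^2t^2p^{-2}$. A union bound and Markov's inequality now yield
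$$\mu_\sigma(A)\le\frac{CD}{p^4}(1+t^2)^{-c(D-1)}\min\Big\{t^4,\frac{\sigma^2t^2}{H^2}\Big\}\le\frac C{dp^4}\min\Big\{1,\frac{d\sigma^2}{H^2}\Big\}.$$
Integrating in $\sigma$ gives the second claim.
\end{proof}

The next lemma replaces $w_f$ by a finite sum \eqref{eq:trace}. It also shows that any $o(n)$ frequencies can be ignored. Let $\mathcal N(R)=\#\{v\in\Z^d:0<|v|\le R\}$.

\begin{lemma}\label{lem:reduce}
Suppose $1/2\le H\le n^{o(1)}$ and
\begin{equation}\label{eq:H}
\sum_{j\ge0}\big(2^j\mathcal N(2^{-j}H)\big)^{1/2}=o(\sqrt n).
\end{equation}
Let $B\subset\Z^d$ with $|B|=o(n)$. Let $f_*$ be a test function, and let $z$ be the restriction of $\hat f_*$ to a symmetric subset of $\{0<|v|_\infty\le n^{1/3}\}$. Then for $\delta>0$,
$$\limsup\mathrm P\Big(|w_f-S(z)|>\delta\sqrt{\frac nH}\Big)\le\frac C{\delta^2}\limsup H\sum_{v\notin B,\,|v|>H}|\hat f(v)-z(v)|^2 .$$
\end{lemma}

\begin{proof}
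Take $f^\pm$ from Result \ref{res:beurling} with $L=n^{0.55}$. Let $M=n^{0.56}$ and $y^\pm=(\hat f^\pm-z)\one\{0<|v|_\infty\le M\}$. By \eqref{eq:trunc},
$$S(y^-)-Cn^{0.45}\le w_f-S(z)\le S(y^+)+Cn^{0.45}.$$
Also $\|\hat f^\pm-\hat f\|^2\le C/L=o(1/H)$. So it is enough to bound $S(y)$ for $y=y^\pm$.

For primitive $v$ put $\bar y(v)=\sum_{p\ge1}y(pv)$. Then $S(y)=\sum\bar y(v)(n\xi_v-1)$, where the sum is over primitive $v$. By Lemma \ref{lem:tail}, the $\ell^2$ norms of $\bar y$ and $\bar y-y$ over primitive vectors with $|v|>R$ are at most $CR^{-1/2}$ and $C(dR)^{-1/2}$ respectively.

With probability $1-o(1)$, $\xi_v=0$ for all primitive $v$ with $|v|\le H$ or $v\in B$. On this event, by the Cauchy--Schwarz inequality on dyadic shells, these vectors contribute at most
$$C\sum_{j\ge0}\big(\mathcal N(2^{-j}H)2^j/H\big)^{1/2}+C\sqrt{|B|/H}=o(\sqrt{n/H}).$$
By \eqref{eq:cov}, the contribution of the other vectors has second moment at most
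$$Cn\sum_{v\notin B,\,|v|>H}y(v)^2+\frac{Cn}{dH}+n\sum\nolimits^*|y(v)y(v')|.$$
Here $\sum^*$ is over the pairs in $[-M,M]^d$ which are proportional modulo $n$ but not over $\Q$. It remains to show that the last term is $o(1)$.

Such a pair has a $2\times2$ minor of modulus at least $n$. Hence $|v|_\infty,|v'|_\infty\ge n^{0.43}$, and $y=\hat f^\pm$ at both vectors. Split the integral \eqref{eq:coef} for $f^\pm$ at $|\sigma|=n^{0.3}$. By \eqref{eq:trunc}, the lower part has $\ell^2$ norm smaller than any power of $n$ on these vectors. Each $v$ has at most $n$ partners, so the terms containing the lower part are negligible. The upper part is at most $Cn^{-0.1d}\log n$, by Result \ref{res:bessel}(i).

Suppose there is a pair with $v\equiv kv'$. Then the points of the lattice $\{(u,u'):u\equiv ku'\bmod n\}$ in $[-M,M]^2$ span the plane, so there are at most $CM^2/n=Cn^{0.12}$ of them. Thus there are at most $n(Cn^{0.12})^d$ pairs in all. Their contribution is at most $n^2(Cn^{-0.08})^d\log^2n=o(1)$.
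\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Let $\mathcal L_r$ be the set of $v\in\{0,\pm1\}^d$ with $r$ nonzero coordinates. Put
$$\kappa_r=\frac{|\mathcal L_r|}{2n},\qquad Z_r=\frac1{\sqrt{\kappa_r}}\Big(\frac12\sum_{v\in\mathcal L_r}\xi_v-\kappa_r\Big).$$
Then $\kappa_q\to\kappa$, and $\kappa_r\to\infty$ for $r>q$.

\step{Step 1.} We show that $(Z_q,\dots,Z_R)\stackrel d\to(\Pi_\kappa,N_{q+1},\dots,N_R)$ for fixed $R$. Expand a joint cumulant of $Z_{r_1},\dots,Z_{r_m}$, $m\ge2$, over $v_j\in\mathcal L_{r_j}$. If $v_1,\dots,v_m$ have rank $\varrho$, the cumulant of the $\xi_{v_j}$ is $O(n^{-\varrho})$. It vanishes if the vectors split into two families with independent spans. So we may assume that the intersection graph of the supports is connected, and that each coordinate used is used at least twice.

There are boundedly many configurations up to relabelling of the coordinates. One which uses $k$ coordinates contributes
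$$O\big(d^{\,k-\sum r_j/2}\,n^{m/2-\varrho}\big).$$
Order its vectors in any way. Let $x_j$ and $y_j$ count the coordinates which occur in $v_j$ for the first and for the last time respectively. Then $x_j+y_j\le r_j$ and $\sum(x_j+y_j)=2k$. The sets $I=\{j:x_j>0\}$ and $I'=\{j:y_j>0\}$ index triangular families, so $|I|,|I'|\le\varrho$. As $d^{r_j}\ge cn$, the contribution is
$$O\big(n^{|I\cup I'|/2-\varrho}\,d^{-t/2}\big),\qquad t=\sum_{j\in I\cup I'}(r_j-x_j-y_j).$$
If the supports are not all equal, we can order the vectors so that $0<x_2<r_2$. Then $2\in I\cap I'$ or $t>0$, and the contribution is $o(1)$. If the supports are all equal, then $|I\cup I'|=2$, and the contribution is $o(1)$ unless $\varrho=1$.

So only the terms with all $v_j=\pm v_1$ remain. The mixed cumulants tend to zero, and the $m$th cumulant of $Z_r$ is $\kappa_r^{1-m/2}+o(1)$. This proves the claim.

\step{Step 2.} Let $e_r(\theta)=|\mathcal L_r|^{-1/2}\sum_{v\in\mathcal L_r}e^{iv\cdot\theta}$. This is a normalised elementary symmetric polynomial in the $\cos\theta_l$. By Newton's identities and the law of large numbers, $e_r-H_r(\lambda)\to0$ in probability. Both terms are bounded in $L^2$, so
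$$f_{r,d}:=\int_{\T^d}f(\lambda)e_r\longrightarrow f_{[r]}.$$
On $\mathcal L_r$, $\hat f$ has the constant value $f_{r,d}|\mathcal L_r|^{-1/2}$. If $z$ is the restriction of $\hat f$ to $\mathcal L_q\cup\dots\cup\mathcal L_R$, then $S(z)/\sqrt{2n}=\sum_{r=q}^Rf_{r,d}Z_r$.

Apply Lemma \ref{lem:reduce} with $H=1/2$ and $B=\bigcup_{r<q}\mathcal L_r$. The sum on its right side equals $\operatorname{Var}f(\lambda)-\sum_{r=1}^Rf_{r,d}^2$, which tends to $\sum_{r>R}f_{[r]}^2$. Letting $R\to\infty$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Put $s=T\sqrt{2/d}$ and $Q=\min\{d,T^2\}$. Then $T\to\infty$ and $T=n^{o(1)}$. We have $s\to0$ in case (a), $s$ is constant in case (b), and $s\asymp n^{1/d}\to\infty$ in case (c). In cases (a) and (b), $Q\asymp T^2=O(\log n)$.

In cases (a) and (c) let $U^-=(0,1)$ and $U^+=(1,\infty)$. In case (b) let $U^-=\{y>0:h(sy)<\gamma\}$ and $U^+=\{y>0:h(sy)>\gamma\}$. By Lemma \ref{lem:entropy} below, these open sets cover almost all of $(0,\infty)$, and $U^+$ is nonempty and bounded away from $0$. In every case $\int_{U^+}y^{-2}dy=1$.

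\begin{definition}
A \emph{cutoff in} $U^\pm$ is a fixed smooth even function $b:\mathbb R\to[0,1]$ whose restriction to $[0,\infty)$ has compact support in $U^\pm$. We write $f^b$ for the test function obtained by replacing $F$ with $F^b(\sigma)=b(\sigma/s)F(\sigma)$.
\end{definition}

Explicitly, $f^b(y)=\int k_b(T(y-x))\nu(dx)$, where $k_b(y)=\frac i{2\pi}\int b(t)e^{ity}dt/t$. Expanding the square and using dominated convergence with respect to $\nu\otimes\nu$, we get
\begin{equation}\label{eq:var}
T\|\hat f^b\|^2=T\int(f^b)^2\rho_d\longrightarrow\tau_b^2:=\frac1\pi\int_0^\infty\frac{b(y)^2}{y^2}dy\ \sum_x\nu(\{x\})^2\varphi(x).
\end{equation}
The following lemma explains the choice of $T$. It is proved in Section \ref{sec:threshold}.

\begin{lemma}\label{lem:threshold}
{\rm(i)} If $b$ is a cutoff in $U^-$, there is a set $B$ with $|B|=o(n)$ and $T\|\hat f^b\one_{B^c}\|^2\to0$.

{\rm(ii)} If $b$ is a cutoff in $U^+$, there is $c_1\in(0,1)$ such that
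$$\epsilon_n:=\sup_{|B|\le ne^{c_1Q}}\sqrt T\,\|\hat f^b\one_B\|\longrightarrow0 .$$
In cases {\rm(a)} and {\rm(b)}, $\epsilon_n\le e^{-cQ}$.
\end{lemma}

The moments of $S(z)$ will be sums of the following quantities.

\begin{definition}
For a subspace $V\subset\Q^m$ let
$$W(V;z_1,\dots,z_m)=\sum z_1(v_1)\cdots z_m(v_m),$$
where the sum is over the integer $m\times d$ matrices with rows $v_j$ and with all columns in $V$. We write $W(V;z)$ if all $z_j=z$. The coordinate functionals on $V$ define a matroid on $[m]=\{1,\dots,m\}$, with rank function $r(\cdot)$. We call $V$ \emph{balanced} if $[m]$ is a disjoint union of two bases.
\end{definition}

\begin{result}[Matroid union theorem, see \cite{oxley}]\label{res:union}
The largest size of a union of two independent sets is $\min_{A\subset[m]}(2r(A)+m-|A|)$.
\end{result}

\begin{lemma}\label{lem:matroid}
{\rm(i)} If $V$ is balanced, then $|W(V;z_1,\dots,z_m)|\le\prod_j\|z_j\|$.

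{\rm(ii)} Suppose $V$ is not balanced and has dimension $r$. Let $z$ be finitely supported, with $\|z\|\le1$, $\|z\|_\infty\le\eta/\sqrt n$ and $\|g_z\|_\infty\le\eta\sqrt n$, where $\eta\le1$. Then $|W(V;z)|\le\eta\,n^{r-m/2}$.
\end{lemma}

\begin{proof}
The rows indexed by a basis determine all the rows. So (i) follows from the Cauchy--Schwarz inequality.

For (ii), take disjoint independent sets $I_1,I_2$ and a set $A$ which attain equality in Result \ref{res:union}. Then $I_1\cap A$ and $I_2\cap A$ are bases of $A$, and $A^c\subset I_1\cup I_2$.

First fix the rows in $A$. Let $V_0\subset\Q^{A^c}$ consist of the vectors of $V$ which vanish on $A$. The possible choices of the other rows, if there are any, form a coset of $(V_0\cap\Z^{A^c})^d$. Let $K\subset\T^{A^c}$ be the subtorus tangent to $V_0^\perp$. Its dimension is $t=|A^c|-r+r(A)$. By Fourier inversion, the sum over the coset has modulus at most
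\begin{equation}\label{eq:dual}
\int_{K^d}\prod_{j\in A^c}|g_z(\theta_j)| .
\end{equation}
The functionals indexed by $I_1\setminus A$ are independent on $V_0$. So no nonzero vector of $V_0^\perp$ vanishes on $I_2\setminus A$. Therefore $I_2\setminus A$ contains $t$ indices for which the $\theta_j\in\T^d$ are independent and uniform. The same holds for $I_1\setminus A$. By the Cauchy--Schwarz inequality, \eqref{eq:dual} is at most $\|g_z\|_\infty^{k_1}$, where $k_1=|A^c|-2t\ge0$.

Now sum over the rows in $A$, using its two disjoint bases as in (i). This gives a factor at most $\|z\|_\infty^{k_2}$, where $k_2=|A|-2r(A)\ge0$. Since $k_1-k_2=2r-m$, we obtain $|W(V;z)|\le\eta^{k_1+k_2}n^{r-m/2}$. If $k_1=k_2=0$, then $I_1\cup I_2=[m]$ and $m=2r$, so $V$ would be balanced.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a cutoff $b$ in $U^+$.

\step{Step 1.} We truncate $\hat f^b$. Let $\eta=\max\{\sqrt{\epsilon_n},e^{-c_1Q/4},n^{-1/4}\}$. Then $\eta\to0$, and $\eta\le e^{-cT^2}$ in cases (a) and (b). Let
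$$B_0=\{0\}\cup\{v:T\hat f^b(v)^2>\eta^2/n\}.$$
By \eqref{eq:var}, $|B_0|\le Cn/\eta^2\le ne^{c_1Q}$. Hence $\sqrt T\|\hat f^b\one_{B_0}\|\le\eta^2$, and so $\sqrt T\sum_{B_0}|\hat f^b|\le C\eta\sqrt n$.

In cases (a) and (b), let $M=T^2$ and $\Omega=\{|v|_\infty\le M\}$. In case (c), let $M=C_1ds$ with $C_1$ large and $\Omega=\{|v|_1\le M\}$. Deleting the frequencies outside $\Omega$ changes $f^b\circ\lambda$ uniformly by at most $\eta/\sqrt T$. In cases (a) and (b) this follows from \eqref{eq:trunc}. In case (c) it follows from
$$\sum_{|v|_1>M}|J_v(\sigma)|\le e^{-M}\big(2e^{e|\sigma|/2}\big)^d\le e^{-ds}.$$
Put $z=\hat f^b\one_{\Omega\setminus B_0}$ and $\tilde z=\sqrt Tz$. We have shown that
\begin{equation}\label{eq:z}
\|\tilde z\|\le C,\quad\|\tilde z\|_\infty\le\frac\eta{\sqrt n},\quad\|g_{\tilde z}\|_\infty\le C\eta\sqrt n,\quad\|\tilde z-\sqrt T\hat f^b\|\le C\eta .
\end{equation}

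\step{Step 2.} We expand the $m$th moment. Call $x\in\Z^m$ \emph{small} if $|x|_\infty\le M$. Since $M=n^{o(1)}$, a family of small vectors has the same rank over $\Q$ and modulo $n$. For $k\in(\Z_n\setminus\{0\})^m$, let $V_k$ be the span of the small $x$ with $x\cdot k\equiv0\pmod n$. By the equality of ranks, every small vector of $V_k$ satisfies this congruence. So the first expression in \eqref{eq:trace} gives
\begin{equation}\label{eq:moment}
\E\big(S(\tilde z)/\sqrt n\big)^m=n^{-m/2}\sum_VN(V)W(V;\tilde z),
\end{equation}
where $V$ runs over the subspaces spanned by small vectors and $N(V)=\#\{k:V_k=V\}\le n^{m-\dim V}$.

In cases (a) and (b) the sum has at most $T^C$ terms. In case (c) we reduce it to boundedly many. Let $V$ have dimension $r\ge1$, and let $R(V)\le\sqrt mM$ be the largest successive minimum of $V\cap\Z^m$. This lattice has at most $C(1+R)^{r-1}(1+R/R(V))$ points of length at most $R$. So the number of nonzero terms in $W(V;\tilde z)$ is at most
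$$e^{mM/s}\Big(\sum_{x\in V\cap\Z^m}e^{-|x|_1/s}\Big)^d\le C^ds^{rd}\Big(\frac1s+\frac1{R(V)}\Big)^d .$$
Each term is at most $n^{-m/2}$, and $s^d\le C^dn$. Hence $V$ contributes at most $C^d(1/s+1/R(V))^d$ to \eqref{eq:moment}. There are at most $(CR)^{m^2}$ subspaces with $R(V)\le R$. Since $d,s\to\infty$, the subspaces with $R(V)$ above a large constant contribute $o(1)$ in total.

By Lemma \ref{lem:matroid}(ii) and \eqref{eq:z}, each unbalanced $V$ contributes $O(\eta)$. So in all three cases the unbalanced subspaces can be discarded.

\step{Step 3.} Let $V$ be balanced, and let $K\subset\T^m$ be the subtorus tangent to $V^\perp$. By Lemma \ref{lem:matroid}(i) and \eqref{eq:z},
\begin{equation}\label{eq:bal}
W(V;\tilde z)=T^{m/2}\int_{\mathbb R^m}\omega^d\prod_jF^b(\sigma_j)\,d\sigma+O(\eta),
\end{equation}
where $\omega=\int_Ke^{iP}$ and $P=\sum_j\sigma_j\cos\theta_j$. Here $|\sigma_j|\asymp s$ and $\int|F^b|\le C$.

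The coordinates in either of the two bases are independent and uniform on $K$. So each $\theta_j$ is uniform, and it agrees up to sign with at most one other coordinate. Suppose some $\theta_j$ has no such partner. Then $\cos\theta_j$ is orthogonal to the other terms of $P$, so $\int_KP=0$ and $\int_KP^2\ge cs^2$. We bound $\omega$ in each case.

In case (a), Taylor expansion gives $|\omega|\le1-cs^2$.

In case (b), $|\omega|\le1-c$ uniformly in $K$. Otherwise take a sequence with $|\omega|\to1$, along which the $\sigma_j$ converge and the indicators of $V\cap\Z^m$ converge pointwise. The limit lattice is primitive, so the Haar measures converge to that of a connected subtorus. On this subtorus $e^{iP}$ is constant. Hence $P$ is constant, which contradicts the lower bound on its variance.

In case (c) only finitely many $K$ remain. For each of them, the functions $P/s$ lie in a compact finite dimensional family of nonconstant analytic functions. At every point some derivative of $P$ is nonzero. So van der Corput's lemma \cite[Chapter VIII, Proposition 5]{stein} and compactness give $|\omega|\le Cs^{-c}$.

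Thus the main term in \eqref{eq:bal} is $O(e^{-cT^2})$ in cases (a) and (b), and $o(1)$ in case (c). These subspaces can also be discarded.

If every coordinate has a partner, then $m$ is even and, by dimension, $V$ is defined by equations $x_j=\pm x_{j'}$ along a pair partition of $[m]$. There are $2^{m/2}(m-1)!!$ such subspaces, and for each $W(V;\tilde z)=\|\tilde z\|^m$. Also $N(V)=(1+o(1))n^{m/2}$, because each of the $n^{o(1)}$ small vectors outside $V$ excludes a fraction $1/n$ of the $k$ orthogonal to $V$. By \eqref{eq:var} and the method of moments,
\begin{equation}\label{eq:clt}
\sqrt{T/n}\,S(z)\stackrel d\longrightarrow N(0,2\tau_b^2).
\end{equation}

\step{Step 4.} We check \eqref{eq:H} for $H=c_0T$, with $c_0$ small and independent of $b$. In cases (a) and (b), $|v|_1\le|v|^2$ gives $\mathcal N(H)\le(3ed/H^2)^{H^2}\le\sqrt n$. This suffices, since only the terms with $2^j\le H$ are nonzero. In case (c), comparison of volumes gives $\mathcal N(R)\le C^d(1+R/\sqrt d)^d$. So $\mathcal N(2^{-j}H)\le(Cc_02^{-j})^dn$ if $2^{-j}H\ge\sqrt d$, and the other terms of \eqref{eq:H} sum to $n^{o(1)}$.

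Given $\epsilon>0$, choose cutoffs $b$ in $U^+$ and $b'$ in $U^-$ with
$$\int(1-b-b')^2\min\{1,y^{-2}\}\,dy<\epsilon .$$
Take $B$ from Lemma \ref{lem:threshold}(i) for $b'$. That lemma, \eqref{eq:z}, and Lemma \ref{lem:tail} applied to $f-f^b-f^{b'}$ give
$$\limsup\,T\sum_{v\notin B,\,|v|>H}|\hat f(v)-z(v)|^2\le C\epsilon .$$
As $\epsilon\to0$, $\int_0^\infty b^2y^{-2}dy\to1$. The theorem now follows from Lemma \ref{lem:reduce} and \eqref{eq:clt}. Its last assertion follows by the Cram\'er--Wold device.
\end{proof}

\section{Proof of Lemma \ref{lem:threshold}}\label{sec:threshold}

We begin with two lemmas on $\mu_\sigma$. By Result \ref{res:bessel}(i) and (ii), a single coordinate satisfies
\begin{equation}\label{eq:edge}
\mu_\sigma\big(|u|>(1-\delta)\sigma\big)\le C\sqrt\delta\qquad(\sigma^{-1/2}\le\delta<1).
\end{equation}
We also use van der Corput's bound $O(L\Lambda^{1/2}+\Lambda^{-1/2})$ for an exponential sum of length $L$ whose phase has second derivative of order $\Lambda$. Note that $\partial_u^2\Phi=(\sigma^2-u^2)^{-1/2}$.

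\begin{lemma}\label{lem:entropy}
The function $h$ is continuous, $h(0)=0$, its level sets are null, and $h(\sigma)=\log(\pi\sigma/e)+o(1)$ as $\sigma\to\infty$. For $\epsilon,\sigma_0>0$ there is $c>0$ such that, for all $\sigma\ge\sigma_0$ and $D\ge1$,
\begin{equation}\label{eq:aep}
\mu_\sigma\{v\in\Z^D:|\log\mu_\sigma(v)+Dh(\sigma)|>\epsilon D\}\le2e^{-cD}.
\end{equation}
\end{lemma}

\begin{proof}
As $u\to\infty$, $J_u(\sigma)\sim(\sigma/2)^u/u!$ locally uniformly in $\mathbb C$. So $h$ is continuous, and it is analytic on $(0,\infty)$ off the discrete set of zeros of the $J_u$. At such a zero $h''\to+\infty$. Hence $h$ is nonconstant on each interval of analyticity, and its level sets are countable.

Result \ref{res:bessel} gives $\sum_u|J_u|\le C\sigma^{1/2}$ and $\sum_u|J_u|^3\le C\sigma^{-1/2}$ for $\sigma\ge\sigma_0$. Thus $\log(\sigma\mu_\sigma(u))$ has a uniformly bounded exponential moment under $\mu_\sigma$, and \eqref{eq:aep} is Chernoff's bound.

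By this uniform integrability and \eqref{eq:edge}, we may compute $h(\sigma)-\log\sigma$ on $|u|\le(1-\delta)\sigma$ and then let $\delta\to0$. There Result \ref{res:bessel}(iii) applies, and $(u/\sigma,\Phi\bmod\pi)$ equidistributes by van der Corput's bound. The arcsine density has entropy $\log(\pi/2)$, and the mean of $2\cos^2\Phi\log(2\cos^2\Phi)$ is $\log(e/2)$. The limit is their difference, $\log(\pi/e)$.
\end{proof}

For $d-3\le D\le d$ put $\alpha_\sigma(v)=\prod_l\alpha_\sigma(v_l)$. For fixed $\epsilon>0$ let
$$A_\sigma=\big\{v\in\Z^D:|v|_\infty\le(1-2d^{-4})\sigma,\ |\log\alpha_\sigma(v)+D\log(\pi\sigma/2)|\le\epsilon d\big\}.$$

\begin{lemma}\label{lem:classical}
Suppose $\log s\ge\sqrt d$ and $\sigma,\sigma'\asymp s$.
\begin{enumerate}
\item[(i)] $\mu_\sigma(A_\sigma^c)=O(1/d)$, and $\sum_{|v|_\infty\le(1-d^{-4})\sigma}\alpha_\sigma(v)\le2$.
\item[(ii)] If $v\in A_\sigma$ and $|\sigma'/\sigma-1|\le d^{-6}$, then $|v|_\infty\le(1-d^{-4})\sigma'$ and $\frac12\le\alpha_{\sigma'}(v)/\alpha_\sigma(v)\le2$.
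\item[(iii)] If $|\sigma-\sigma'|\ge d$, then in one dimension
$$\sum_{|u|\le(1-d^{-4})\sigma}\frac{\mu_\sigma(u)\mu_{\sigma'}(u)}{\alpha_\sigma(u)}\le1+o(1).$$
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:edge}, the first condition in $A_\sigma$ fails with probability $O(1/d)$. Given that it holds, the variables $\log(\sigma\alpha_\sigma(v_l))$ are independent. As in the previous proof, they have mean $\log(2/\pi)+o(1)$ and bounded variance. So Chebyshev's inequality gives the first part of (i). For the second part, each one dimensional sum is at most $1+Cd^2/s$. Part (ii) follows from $|\sigma\partial_\sigma\log\alpha_\sigma(v)|\le Cd^5$.

In (iii) we have $\mu_\sigma/\alpha_\sigma=1+\cos2\Phi(u,\sigma)+o(1)$. For fixed $\delta$, the terms with $|u|>(1-\delta)\min\{\sigma,\sigma'\}$ contribute $O(\sqrt\delta)$. For the other terms, expand $\mu_{\sigma'}$ in the same way. The nonoscillating part is at most $1+o(1)$. The oscillating parts have phases $2\Phi(u,\sigma)$, $2\Phi(u,\sigma')$ and their sum and difference. The second derivatives have order $1/s$ or $|\sigma-\sigma'|/s^2$. So these parts are $o(1)$, by van der Corput's bound and partial summation.
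\end{proof}

The next lemma is an oscillatory sum estimate. Let $\phi(x,y)=\sqrt{y^2-x^2}-x\arccos(x/y)$. For $x\in\mathbb R^2$ let $\psi(x,y)=\pm\phi(x_1,y)\pm\phi(x_2,y)$, with any choice of signs. Let $\chi$ be a fixed smooth function, supported in a sufficiently small neighbourhood of a point with $0<|x_1|,|x_2|<y$ and $|x_1|\ne|x_2|$. For $E\in\mathbb R$ and $u\in\Z^2$ put
\begin{equation}\label{eq:K}
\mathcal K(u,\sigma)=s^{-2}\chi(u/s,\sigma/s)\,e^{is\psi(u/s,\sigma/s)-iE\sigma}.
\end{equation}

\begin{lemma}\label{lem:osc}
Suppose $\log s\ge\sqrt d$. Uniformly in $E$,
\begin{align}
\sum_u\Big|\int\mathcal K(u,\sigma)G(\sigma)\,d\sigma\Big|^2&\le\frac C{s^2}\int|G|^2,\label{eq:K1}\\
\sum_u\Big|\iint\mathcal K(u,\sigma)\mathcal K(u,\sigma')G(\sigma,\sigma')\,d\sigma d\sigma'\Big|^2&\le\frac C{s^5}\iint\frac{|G|^2}{|\sigma-\sigma'|}.\label{eq:K2}
\end{align}
Suppose that $G$ in \eqref{eq:K1} is supported in an interval of length $o(s)$ with midpoint $sy_0$. If we sum only over the $u$ for which $\psi_{yy}(u/s,y_0)$ lies in a given interval of length $2/d$, then the bound improves by a factor $1/d$.
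\end{lemma}

\begin{proof}
We have $\phi_{xy}=-x/(y\sqrt{y^2-x^2})$ and $\phi_{xyy}/\phi_{xy}=-1/y-y/(y^2-x^2)$. So $\nabla_x\psi_y$ and $\nabla_x\psi_{yy}$ are linearly independent near the support of $\chi$. In each estimate we expand the square and apply Poisson summation in $u$. The phase has $x$-gradient smaller than $1$, so the nonzero dual frequencies contribute less than any power of $s$.

For \eqref{eq:K1}, integration by parts bounds the resulting kernel by $Cs^{-2}(1+|\sigma-\sigma'|)^{-3}$, and Schur's test applies. For the improvement, use $(t_1,t_2)=(\psi_y,\psi_{yy})(x,y_0)$ as coordinates, and insert a smooth majorant in $t_2$ of width $O(1/d)$. We have $\psi(x,y)-\psi(x,y')=(y-y')(t_1+o(1))$, with the error small in every $C^k$ norm. Integrating by parts in $t_1$ alone gives the same kernel bound with an extra factor $1/d$.

For \eqref{eq:K2} we may restrict to $\sigma>\sigma'$. With $y=\sigma/s$ and $y'=\sigma'/s$, the sum $\psi(x,y)+\psi(x,y')$ is an analytic function $\Theta(x,p)$ of $p=(y+y',(y-y')^2)$. On $y=y'$ we have $\nabla_p\Theta=(\psi_y,\psi_{yy}/4)$, so $\det\partial_x\partial_p\Theta\ne0$. The kernel is therefore at most $Cs^{-6}(1+s|p-\tilde p|)^{-3}$. Since $d\sigma d\sigma'=s^2dp/(4|y-y'|)$, Schur's test in $p$ gives \eqref{eq:K2}.
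\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:threshold}]
Below, $\sigma$ runs over the positive part of the support of $b(\cdot/s)$, and $\epsilon>0$ is small depending on $b$. By Minkowski's inequality, for every set $B$,
\begin{equation}\label{eq:mink}
\|\hat f^b\one_B\|^2\le C\sup_\sigma\mu_\sigma(B).
\end{equation}
In case (c), the definition of $T$ gives
\begin{equation}\label{eq:crit}
\min\big\{s(\pi s/e)^d,\ (\pi s/2)^d\big\}\asymp n .
\end{equation}
Note also that $\int|F^b|^2\le C/s$ and $1/(sd)=o(1/T)$.

\step{Step 1.} We prove both parts in case (a). Here $\sigma=ys\to0$, $d\sigma^2/2=y^2T^2$ and $T^2\log(d/T^2)\sim\log n$. Under $\mu_\sigma$, both $|v|_1$ and the number of nonzero coordinates have moment generating function $\exp((e^t-1+o(1))y^2T^2)$.

For (i) take $B=\{|v|_1\le j\}$ with $j=(1-\epsilon)T^2$. Then $|B|\le(3ed/j)^j=n^{1-\epsilon+o(1)}$ and $\mu_\sigma(B^c)\le e^{-cT^2}$. For (ii), outside a set of measure $e^{-cT^2}$ there are at least $(1+\epsilon)T^2$ nonzero coordinates. For such $v$, $\mu_\sigma(v)\le\sigma^{2(1+\epsilon)T^2}=n^{-1-\epsilon+o(1)}$. Both parts now follow from \eqref{eq:mink}.

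\step{Step 2.} We prove (i) in cases (b) and (c). Write $v=(u,v')\in\Z^3\times\Z^{d-3}$. Suppose $B'\subset\Z^{d-3}$ satisfies $\mu_\sigma(B'^c)=O(1/d)$ for all $\sigma$, and put $B=\{|u|_\infty\le ds\}\times B'$. We have $\mu_\sigma(|u|_\infty>ds)=O(d^{-2})$. Applying \eqref{eq:P} once in $u$ and once in $v'$, we get $\|\hat f^b\one_{B^c}\|^2=O(1/(sd))$. It remains to choose $B'$.

The first choice is the union of the sets $\{\mu_\sigma(v')\ge e^{-(d-3)h(\sigma)-\epsilon d}\}$ over a $1/d$-net of values of $\sigma$. It has the required property by \eqref{eq:aep}, because the sequences $(J_{v'}(\sigma))_{v'}$ and $(J_{v'}(\sigma'))_{v'}$ are at $\ell^2$ distance at most $\sqrt d\,|\sigma-\sigma'|$. For this choice
$$|B|\le C(ds)^4\max_\sigma e^{(d-3)h(\sigma)+\epsilon d}.$$
This is $o(n)$ in case (b), and at most $e^{-cd}s(\pi s/e)^d$ in case (c).

By \eqref{eq:crit} we are done unless $s>(e/2)^d$. In that case take $B'=\bigcup_\sigma A_\sigma$, and cover the range of $\sigma$ by $O(d^6)$ intervals of relative length $d^{-6}$. Lemma \ref{lem:classical}(i) and (ii) give $|B'|\le Cd^6e^{\epsilon d}\max_\sigma(\pi\sigma/2)^{d-3}$. Hence $|B|\le e^{-cd}(\pi s/2)^d=o(n)$.

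\step{Step 3.} We prove (ii) in case (b), and in case (c) when $\log s\le\sqrt d$. By Lemma \ref{lem:entropy} and \eqref{eq:crit}, $dh(\sigma)\ge\log n+cd$. So \eqref{eq:aep} gives $\mu_\sigma(B)\le e^{-c'd}$ whenever $|B|\le ne^{c_1d}$ and $c_1$ is small. Since $T=e^{o(d)}$, \eqref{eq:mink} finishes this case.

\step{Step 4.} It remains to prove (ii) in case (c) when $\log s>\sqrt d$. Now $T$ may be too large for \eqref{eq:mink}, and we must use cancellation in $\sigma$. By Minkowski's inequality in $\nu$ and symmetry in $\sigma$, it is enough to treat, uniformly in $E$, the sequence
$$\int_0^\infty b(\sigma/s)e^{-iE\sigma}J_v(\sigma)\frac{d\sigma}\sigma .$$
Write $v=(u,v')\in\Z^2\times\Z^{D}$, $D=d-2$, and fix $\delta>0$. By \eqref{eq:edge} and Result \ref{res:bessel}(ii), with $\mu_\sigma$-probability at least $1-\delta$ the vector $u/\sigma$ lies in a fixed compact subset of $\{0<|x_1|,|x_2|<1,\ |x_1|\ne|x_2|\}$. Insert a smooth function of $u/\sigma$, compactly supported in this open set and equal to $1$ on the compact subset. Then replace $J_{u_1}J_{u_2}$ by its main term from Result \ref{res:bessel}(iii). By \eqref{eq:P} in $v'$, the squared $\ell^2$ error is at most $C(\delta+o(1))/T$.

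After a partition of unity, we are left with boundedly many sequences $\int\mathcal K(u,\sigma)J_{v'}(\sigma)d\sigma$, with $\mathcal K$ as in \eqref{eq:K}. We shall show that each has squared norm $O(1/(sd))$ on every $B$ with $|B|\le ne^{c_1d}$. The implied constants may depend on $\delta$, but $c_1$ will not. Since $\delta$ is arbitrary, this proves (ii).

Divide the range of $\sigma$ into intervals $I$ of length $\Delta$, with midpoints $sy_I$. We choose $\Delta$ and sets $\mathcal T_\sigma\subset\Z^D$ in two ways.

\smallskip\noindent\emph{Case I: $\log s\le d^3$.} Let $\Delta=d$, and let $\mathcal T_\sigma$ consist of the $v'\in A_\sigma$ with $\mu_\sigma(v')\le e^{-Dh(\sigma)+\epsilon d}$.

\smallskip\noindent\emph{Case II: $\log s>d^3$.} Let $\beta=e^{-d^2}$ and $\Delta=\beta s$. For $\sigma\in I$, let $\mathcal T_\sigma=\mathcal T_I$ consist of the $v'\in\bigcup_{\sigma'\in I}A_{\sigma'}$ such that
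\begin{equation}\label{eq:sep}
\Big|\sum_lt_l\sqrt{1-(v'_l/sy_I)^2}\Big|>\sqrt\beta\qquad\text{for all }t\in\{0,\pm1\}^D\setminus\{0\}.
\end{equation}
Fix $t$, and fix all coordinates except one with $t_l\ne0$. Then \eqref{eq:sep} excludes $O(s\beta^{1/4})$ values of that coordinate, each of mass $O(d^2/s)$. So it removes total mass $O(3^dd^2\beta^{1/4})$.

\smallskip
In both cases $\mu_\sigma(\mathcal T_\sigma^c)=O(1/d)$. Put $G_{v'}(\sigma)=J_{v'}(\sigma)\one\{v'\in\mathcal T_\sigma\}$ and
$$Y_I(v)=\int_I\mathcal K(u,\sigma)G_{v'}(\sigma)\,d\sigma,\qquad Y=\sum_IY_I .$$
By \eqref{eq:K1}, passing to $Y$ costs $O(1/(sd))$ in squared norm. Since $\sigma/s$ is bounded below by a constant greater than $1$, \eqref{eq:crit} gives $c_2=c_2(b)>0$ such that, on $\mathcal T_\sigma$,
\begin{equation}\label{eq:typ}
\alpha_\sigma(v')\le e^{-2c_2d}s^2/n,\qquad\text{and in Case I also}\quad\mu_\sigma(v')\le e^{-2c_2d}s^3/n .
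\end{equation}
Let $\Gamma(\sigma,\sigma')=\sum_{v'}G_{v'}(\sigma)^2G_{v'}(\sigma')^2$. By \eqref{eq:typ} and Lemma \ref{lem:classical}(iii),
\begin{equation}\label{eq:Gamma}
\Gamma(\sigma,\sigma')\le e^{-c_2d}s^2/n\qquad(|\sigma-\sigma'|\ge d).
\end{equation}
Let $Y_{\rm far}$ be the sum of $Y_IY_{I'}$ over the pairs of intervals which are neither equal nor adjacent. Then
$$|Y|^2\le|Y_{\rm far}|+3Y_{\rm near},\qquad\text{where }Y_{\rm near}=\sum_I|Y_I|^2 .$$
By \eqref{eq:K2} and \eqref{eq:Gamma},
$$\|Y_{\rm far}\|^2\le\frac{Ce^{-c_2d}\log(s/\Delta)}{ns^2}\le\frac{Cd^3e^{-c_2d}}{ns^2}.$$
Take $c_1\le c_2/2$. The Cauchy--Schwarz inequality then gives $\sum_B|Y_{\rm far}|=O(1/(sd))$.

In Case I, $Y_{\rm near}(v)\le Cds^{-4}\int G_{v'}^2$, and $Y_{\rm near}$ vanishes outside $O(s^2)$ values of $u$. Use \eqref{eq:Gamma} for $|\sigma-\sigma'|\ge d$ and the second bound in \eqref{eq:typ} otherwise. We get
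$$\|Y_{\rm near}\|^2\le\frac{Cd^2}{s^6}\iint\Gamma\le\frac{Cd^3e^{-c_2d}}{ns^2}.$$
So $\sum_BY_{\rm near}=O(1/(sd))$, and Case I is complete.

\step{Step 5.} Finally we bound $\sum_BY_{\rm near}$ in Case II. Let $v'\in\mathcal T_I$. For $\varepsilon\in\{\pm1\}^D$ put
$$Y_{I,\varepsilon}(v)=2^{-D/2}\int_I\mathcal K(u,\sigma)\sqrt{\alpha_\sigma(v')}\,e^{i\sum_l\varepsilon_l\Phi(v'_l,\sigma)}d\sigma .$$
By \eqref{eq:typ}, the amplitude of this integral, including the factor $2^{-D/2}$, is $O(A)$, where $A^2=2^{-d}e^{-c_2d}/(ns^2)$. Its derivative in $y=\sigma/s$ is $O(d^5A)$. The phase is $s\Psi_\varepsilon(y)$, where
$$\Psi_\varepsilon'(y)=\psi_y(u/s,y)+\sum_l\varepsilon_l\sqrt{1-(v'_l/sy)^2}-E .$$
We have $|\Psi''_\varepsilon|,|\Psi'''_\varepsilon|\le d^8$ on the interval of relevant $y$ where $|v'|_\infty\le(1-d^{-4})sy$. By Result \ref{res:bessel}(iii), $Y_I=\sum_\varepsilon Y_{I,\varepsilon}+O(2^dd^7A)$.

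Call $\varepsilon$ \emph{active} for $(v,I)$ if $|\Psi'_\varepsilon(y_I)|\le d^8\beta$. By \eqref{eq:sep}, at most one $\varepsilon$ is active. For the others, $|\Psi'_\varepsilon|\ge d^8\beta/2$ on $I$, and integration by parts gives $Y_{I,\varepsilon}=O(A/\beta)$. So $Y_I$ is the active term, if there is one, plus $O(Ae^{2d^2})$. There are $O(1/\beta)$ intervals. These errors therefore contribute $O(|B|A^2e^{5d^2})=O(e^{5d^2}/s^2)$ to $\sum_BY_{\rm near}$. This is $o(1/(sd))$, as $\log s>d^3$.

Next consider the active terms with $|\Psi''_\varepsilon(y_I)|<1/d$. For fixed $v',I,\varepsilon$, this condition confines $\psi_{yy}(u/s,y_I)$ to an interval of length $2/d$. By the last part of Lemma \ref{lem:osc} and by Lemma \ref{lem:classical}(i), the sum of their squares over all $v,I,\varepsilon$ is at most
$$\frac C{ds^2}\sum_I\int_I\sum_{v'\in\mathcal T_I}\alpha_\sigma(v')\,d\sigma\le\frac C{sd}.$$

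The remaining active terms have $|\Psi''_\varepsilon(y_I)|\ge1/d$. Van der Corput's lemma gives $|Y_{I,\varepsilon}|^2\le CA^2sd$. We count the intervals $I$ which occur for fixed $v$ and $\varepsilon$. Cut the range of $y$ into $O(d^9)$ pieces of length $1/(2d^9)$. On a piece containing such a $y_I$ we have $|\Psi''_\varepsilon|\ge1/(2d)$, so it contains $O(d^9)$ midpoints at which $\varepsilon$ is active. Hence these terms contribute at most
$$C|B|\,2^dd^{19}A^2s\le Cd^{19}e^{-c_2d/2}/s=O(1/(sd)).$$
This completes the proof of the lemma, and with it the proof of Theorem \ref{thm:main}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{as1} K. Adhikari and K. Saha, \emph{Fluctuations of eigenvalues of patterned random matrices}, J. Math. Phys. \textbf{58} (2017).
\bibitem{as2} K. Adhikari and K. Saha, \emph{Universality in the fluctuation of eigenvalues of random circulant matrices}, Statist. Probab. Lett. \textbf{138} (2018).
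\bibitem{banerjee} D. Banerjee and A. Bose, \emph{Patterned sparse random matrices: a moment approach}, Random Matrices Theory Appl. \textbf{6} (2017).
\bibitem{beker} A. Beker, \emph{Limiting spectral laws for sparse random circulant matrices}, arXiv:2504.13833.
\bibitem{berry} M. V. Berry, \emph{Semiclassical theory of spectral rigidity}, Proc. Roy. Soc. London A \textbf{400} (1985).
\bibitem{df} D. Dolgopyat and B. Fayad, \emph{Deviations of ergodic sums for toral translations I. Convex bodies}, Geom. Funct. Anal. \textbf{24} (2014).
\bibitem{fay} G. Fa\"y and P. Soulier, \emph{The periodogram of an i.i.d.\ sequence}, Stochastic Process. Appl. \textbf{92} (2001).
\bibitem{hermon} J. Hermon and S. Olesker-Taylor, \emph{Cutoff for almost all random walks on Abelian groups}, arXiv:2102.02809.
\bibitem{hormander} L. H\"ormander, \emph{Oscillatory integrals and multipliers on $FL^p$}, Ark. Mat. \textbf{11} (1973).
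\bibitem{jana} I. Jana and S. Rani, \emph{Spectrum of random matrices with exploding moments}, arXiv:2604.26499.
\bibitem{jonsson} D. Jonsson, \emph{Some limit theorems for the eigenvalues of a sample covariance matrix}, J. Multivariate Anal. \textbf{12} (1982).
\bibitem{krasikov} I. Krasikov, \emph{Approximations for the Bessel and Airy functions with an explicit error term}, LMS J. Comput. Math. \textbf{17} (2014).
\bibitem{landau} L. J. Landau, \emph{Bessel functions: monotonicity and bounds}, J. London Math. Soc. \textbf{61} (2000).
\bibitem{lytova} A. Lytova and L. Pastur, \emph{Central limit theorem for linear eigenvalue statistics of random matrices with independent entries}, Ann. Probab. \textbf{37} (2009).
\bibitem{ms} S. N. Maurya and K. Saha, \emph{Fluctuation of eigenvalues of symmetric circulant matrices with independent entries}, arXiv:2004.11294.
\bibitem{olver} F. W. J. Olver, \emph{Asymptotics and special functions}, Academic Press, 1974.
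\bibitem{oxley} J. Oxley, \emph{Matroid theory}, second ed., Oxford University Press, 2011.
\bibitem{rogers} C. A. Rogers, \emph{Mean values over the space of lattices}, Acta Math. \textbf{94} (1955).
\bibitem{tirozzi} M. Shcherbina and B. Tirozzi, \emph{Central limit theorem for fluctuations of linear eigenvalue statistics of large random graphs. Diluted regime}, arXiv:1111.5492.
\bibitem{stein} E. M. Stein, \emph{Harmonic analysis}, Princeton University Press, 1993.
\bibitem{ss} A. Str\"ombergsson and A. S\"odergren, \emph{On the generalized circle problem for a random lattice in large dimension}, arXiv:1611.06332.
\bibitem{vaaler} J. D. Vaaler, \emph{Some extremal functions in Fourier analysis}, Bull. Amer. Math. Soc. \textbf{12} (1985).
\end{thebibliography}

\end{document}
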